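# Transmission rate limits for remote estimation over a Gilbert–Elliott channel without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of an unstable Gauss–Markov source over a Gilbert–Elliott channel whose state is seen by the receiver, when nothing is fed back to the transmitter. We assume that outages are short enough for the problem to be feasible, and ask for the least transmission rate $r^*$ that keeps the time-averaged $m$-th moment of the error finite. We prove a lower bound on $r^*$ that holds for all causal strategies, and show that it is asymptotically exact when the channel is fixed and the instability tends to zero. For mean-square error, $r^*$ in this limit is proportional to $\max\{\frac32\alpha_1,2\alpha_2\}$, where $\alpha_1\ge\alpha_2\ge0$ are the two largest growth exponents of the source. The Kalman-like estimator needs $2\alpha_1$ in the same units. Thus, for a weakly unstable scalar source, decoding the transmitter's silences saves asymptotically one quarter of the transmissions, and no strategy saves more. For i.i.d. drops we determine exactly when the Kalman-like estimator attains $r^*$, and we compute $r^*$ in a further range of parameters. The main tool is a converse for sequential codes based on the Harris correlation inequality.

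## I. Introduction

### A. Motivation and literature overview

In remote estimation, a sensor decides when to send samples of a Markov source to a receiver. A silent slot may reveal something about the source, and a central question is whether the receiver should exploit this. For scalar autoregressive sources with symmetric unimodal noise it need not. Threshold transmission and a Kalman-like estimator, which ignores silence, are jointly optimal over ideal channels [3], [4]. Chakravorty and Mahajan [1], [2] proved the same for Gilbert–Elliott channels when acknowledgments and channel states are fed back.

Their argument needs feedback, which tells the transmitter the receiver's error. We keep the channel of [1] and remove the feedback link, as for a sensor that can only transmit. For an unstable source this changes the problem qualitatively. With feedback, the error can be kept bounded at any positive transmission rate. Without it, there is a positive critical rate. We ask what this rate is, and whether silence is still worthless.

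The closest earlier work is as follows.

- Mo, Sinopoli, Shi and Garone [5] give feasibility conditions, with and without acknowledgments, for i.i.d. drops and schedules that do not depend on the source values. Theorem 1 extends their no-acknowledgment benchmark.
- Soleymani, Assaad and Baras [6] study a finite-horizon problem with unreliable acknowledgments. Their receiver observes every transmission decision, even when the packet is lost, so their channel differs from ours.
- Khojasteh, Franceschetti and Ranade [7] quantify timing information over a delay channel with acknowledgments.
- Sahai and Mitter [8], [9] relate moment stability to the error exponent of sequential ("anytime") codes.

The last of these does not settle our problem, because a weakly unstable source operates below the critical rate of channel coding. For block codes this region is treated by the straight-line bound [14]. For sequential codes, the version in [13] gives only a horizontal line at the zero-rate exponent. We prove a slanted-line converse for the present channel, and it meets random coding in the limit of weak instability. To our knowledge, this converse and Theorems 2 and 3 are new.

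We borrow several ideas. Embedding messages in the source noise and randomly labeling quantizer cells come from [8], [9]. Decoding digits one at a time under a test channel goes back to Pinsker [12], [13]. Pulse-position codes are used sequentially in [10], and the union bound with an exponent $\rho$ is Gallager's [11].

### B. The communication system

*1) Source model.* The source is $X_0=0$, $X_{t+1}=AX_t+W_t$ in $\mathbb R^d$, with $W_t$ i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. List the eigenvalues of $A$, with multiplicity, as $|a_1|\ge\dots\ge|a_d|$. Put
$$\alpha_i=\max\{\ln|a_i|,0\},\qquad \alpha_{d+1}=0,\qquad H_k=\alpha_1+\dots+\alpha_k,\qquad H_0=0 .$$
Let $k_1$ be the number of indices $i$ with $\alpha_i=\alpha_1$.

*2) Channel model.* The state $S_t\in\{0,1\}$ is a stationary Markov chain independent of the source, with $0$ meaning OFF. Its transition matrix $Q$ has positive entries and stationary distribution $\pi$.

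*3) The transmitter.* It chooses $U_t\in\{0,1\}$, and sends $X_t$ when $U_t=1$.

*4) The receiver.* As in [1], it observes
$$Y_t=\begin{cases}X_t,&U_t=1,\ S_t=1,\\ \mathfrak E_1,&U_t=0,\ S_t=1,\\ \mathfrak E_0,&S_t=0.\end{cases}$$
Thus it knows $S_t$, but learns nothing about $U_t$ in an OFF slot. The *Kalman-like estimator* starts from $\hat X_0=0$, sets $\hat X_t=X_t$ when a packet is delivered, and sets $\hat X_t=A\hat X_{t-1}$ otherwise.

### C. Information structure and problem formulation

There is no feedback. A strategy has the form
$$U_t=f_t(X_{0:t},\Omega),\qquad \hat X_t=g_t(Y_{0:t},\Omega),$$
where $\Omega$ is common randomness independent of the source and the channel. Fix $m\ge1$. The *rate* of a strategy is $\limsup_T\frac1T\sum_{t<T}\mathbb E U_t$. The strategy is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|X_t-\hat X_t|^m<\infty .$$

**Problem 1.** Find the infimum $r^*$ of the rates of stable strategies, and the same infimum $r_K$ when the estimator must be Kalman-like.

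Throughout, we assume
$$0<m\alpha_1<\ln(1/Q_{00}).\tag{1}$$
The source is then unstable, and transmitting in every slot is stable. Logarithms are natural.

## II. Main results

### A. The Kalman-like estimator

For integers $s\ge1$ let $\ell(s)=-\ln\min\{Q_{00},(Q^s)_{00}\}$, and interpolate linearly on $[1,\infty)$. Define
$$C(r)=r\,\ell(1/r)\quad(0<r\le1),\qquad C(0)=0,\qquad p_*=\min\{Q_{00},\pi_0\}.$$
Lemma 1 shows that $C(r)$ is the best exponent with which a schedule of rate $r$ avoids losing all its packets. The function $C$ is strictly increasing, and $C(r)/r\to\ln(1/p_*)$ as $r\to0$. For i.i.d. drops of probability $p$, $C(r)=r\ln(1/p)$.

**Theorem 1.** *We have $r_K=C^{-1}(m\alpha_1)$. The value is the same if we allow all estimators that depend only on $\Omega$, the delivered packets and their times.*

### B. General strategies

Define
$$\Phi=\min_{0\le k\le d}\ \max\Big\{m\alpha_{k+1},\ \frac{m\alpha_1+H_k}{2}\Big\}.\tag{2}$$

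**Theorem 2.** *Under (1), the following hold.*

1. *For every source and channel, $C^{-1}(\Phi)\le r^*\le r_K$.*
2. *Fix $Q$ and $m$. As $\alpha_1\to0$,*
$$r^*=(1+o(1))\,\frac{\Phi}{\ln(1/p_*)},$$
*uniformly in $d$, $A$ and $\Sigma$.*
3. *If $k_1\ge m$ or $k_1\alpha_1>\ln2$, then $r^*=r_K$.*

The idea behind (2) is as follows. The transmitter encodes the $k$ fastest modes in the *positions* of its packets. All packets in $s$ slots are lost with probability about $e^{-sC}$, where $C=C(r)$. The slower modes therefore need $C>m\alpha_{k+1}$. The fast modes survive such a loss unless one of about $e^{sH_k}$ competing schedules also lies entirely in OFF slots. For sparse schedules the joint event has probability about $e^{-s(2C-H_k)}$, so we need $2C-H_k>m\alpha_1$. The main work is to show that no strategy does better.

For $m=2$, the terms $k=0$ and $k\ge2$ in (2) are at least the term $k=1$. This gives the following.

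**Corollary 1.** *For mean-square error, $\Phi=\max\{\frac32\alpha_1,2\alpha_2\}$. For a fixed channel, as $\alpha_1\to0$,*
$$\frac{r^*}{r_K}=\max\Big\{\frac34,\frac{\alpha_2}{\alpha_1}\Big\}+o(1).$$
*For i.i.d. drops, $\frac34r_K\le r^*\le r_K$ for every source satisfying (1).*

### C. Channels with i.i.d. drops

Let $h$ and $D(\cdot\|\cdot)$ be the binary entropy and divergence. For $0\le r\le\varepsilon\le1$, put $I(r,\varepsilon)=h(r)-\varepsilon h(r/\varepsilon)$.

**Theorem 3.** *Suppose $Q_{00}=Q_{10}=p$, so that $r_K=m\alpha_1/\ln(1/p)$. Put $H=k_1\alpha_1$ and $\varepsilon_K=r_K+(1-r_K)p$.*

1. *$r^*=r_K$ if and only if $H\ge I(r_K,\varepsilon_K)$.*
2. *If $H<I(r_K,\varepsilon_K)$, the equations*
$$D(\varepsilon_s\|p)=m\alpha_1-H,\qquad I(r_s,\varepsilon_s)=H$$
*have a unique solution with $\varepsilon_s\in(\varepsilon_K,1)$ and $r_s\in(0,r_K)$. We have $r^*\ge r_s$, with equality if*
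$$(1-p)(\varepsilon_s-r_s)^2\le p\,\varepsilon_s(1-\varepsilon_s)\quad\text{and}\quad m\alpha_{k_1+1}\le r_s\ln(1/p).\tag{3}$$
3. *$r^*\le r$ for every $r\le1$ with $r\ln\frac1p-\frac{1-p}{2p}r^2>\Phi$.*

**Remark 1.** Take a scalar source with coefficient $a$, and let $m=2$, $p=\frac12$. Then $r^*=r_K$ exactly when $|a|$ exceeds a threshold of about $1.248$. For $a=1.12$, condition (3) holds and $r^*\approx0.297$, while $r_K\approx0.327$. For $a=1.01$, we get $0.0215\le r^*\le0.0219$, while $r_K\approx0.0287$.

**Remark 2.** At any rate strictly between $r^*$ and $r_K$, finite error is achievable, but the Kalman-like estimator has infinite error under every transmission strategy. Likewise, suppose each transmission costs $\lambda$, as in [1]. A strategy with finite average cost is stable, so the optimal average cost is $(r^*+o(1))\lambda$ as $\lambda\to\infty$. With the Kalman-like estimator it is $(r_K+o(1))\lambda$.

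**Remark 3.** The gain requires the receiver to distinguish $\mathfrak E_0$ from $\mathfrak E_1$, by the second part of Theorem 1. The lower bounds allow common randomness, but the strategies that we construct do not use it.

**Remark 4.** With acknowledgments, the transmitter can idle for $N$ slots after each delivery and then transmit until the next one. Under (1) the Kalman-like estimator is then stable, and the rate is $O(1/N)$. So the whole of $r^*$ is due to the absence of feedback.

## III. Proof of the lower bounds

Stability is unaffected by a change of basis. We therefore take $A$ block diagonal, with one block for each eigenvalue modulus, in decreasing order. Call $k\ge1$ a *gap index* if $\alpha_k>\alpha_{k+1}$. The first $k$ coordinates then consist of whole blocks.

### A. Properties of the channel

For a finite set $\mathcal T$ of slots, let $\omega(\mathcal T)=\mathbb P(S_u=0\text{ for all }u\in\mathcal T)$.

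**Lemma 1.**

1. *$C$ is continuous and strictly increasing, $C(1)=\ln(1/Q_{00})$, and $C(r)\le r\ln(1/p_*)$.*
2. *If $\mathcal T$ lies in an interval of $s$ slots and $|\mathcal T|\le rs$, then $\omega(\mathcal T)\ge\pi_0e^{-sC(r)}$. For fixed $r$, there are such sets with $\omega(\mathcal T)=e^{-sC(r)+o(s)}$.*
3. *There is $b\ge1$ with the following property. If $F$ depends on the states before some time and $F'$ on the states from that time on, then*
$$b^{-1}\mathbb P(F)\mathbb P(F')\le\mathbb P(F\cap F')\le b\,\mathbb P(F)\mathbb P(F').$$
4. *If $Q_{00}\ge Q_{10}$, any two events that are increasing in the set of OFF slots of a finite interval are nonnegatively correlated.*

*Proof.* With $\chi=Q_{00}-Q_{10}$ we have $(Q^s)_{00}=\pi_0+\pi_1\chi^s$. If $\chi\ge0$, this is log-convex and nonincreasing in $s$. If $\chi<0$, it is at least $Q_{00}$ and $\ell$ is constant. In both cases $\ell$ is concave and nondecreasing, tends to $\ln(1/p_*)$, and satisfies $\ell(2)<2\ell(1)$. This gives 1).

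For 2), let $w=|\mathcal T|\ge1$. Append a last gap to the $w-1$ gaps of $\mathcal T$ so that they sum to $s$. By concavity, $\omega(\mathcal T)\ge\pi_0e^{-w\ell(s/w)}=\pi_0e^{-sC(w/s)}$. The exponent is attained by the slots $\lfloor i/r\rfloor$ if $\chi\ge0$, and by consecutive slots if $\chi<0$.

For 3), use the Markov property and choose $b$ with $b^{-1}\le Q_{ij}/\pi_j\le b$ for all $i,j$.

For 4), generate the chain from independent uniform variables $\xi_u$ by setting $S_u=0$ if and only if $\xi_u\le Q_{S_{u-1},0}$, with $\pi_0$ in the first slot. The OFF set is then decreasing in every $\xi_u$. The Harris inequality [15] states that two decreasing events are nonnegatively correlated under a product measure. ∎

### B. Windows with a regular transmission rate

For the rest of this section, fix a stable strategy of rate $r$.

**Lemma 2.** *There is $r_0\in[0,r]$ with the following property. For every $\delta>0$ there are $\eta>0$, $K$ and $L_0$ such that, for every $\bar s\ge L_0$, some $t\ge\bar s$ satisfies $\mathbb E|X_t-\hat X_t|^m\le K$ and $\mathbb P(G)\ge\eta$, where*
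$$G=\big\{\,|U_{t-s+1}+\dots+U_t-r_0s|\le\delta s\ \text{ for all } L_0\le s\le\bar s\,\big\}.$$

*Proof.* Put $U_u=0$ for $u<0$. Let $\mu_T$ be the law of $(U_{\tau-i})_{i\ge0}$, with $\tau$ independent and uniform on $\{0,\dots,T-1\}$. A subsequence converges weakly to a shift-invariant law $\mu$ on $\{0,1\}^{\mathbb N}$ whose coordinates have mean at most $r$. By the ergodic theorem, the averages of the coordinates converge $\mu$-almost surely. Let $r_0$ be the essential infimum of the limit, so $r_0\le r$.

There are then $L_0$ and $\eta>0$ such that, with $\mu$-probability at least $4\eta$, all averages of length at least $L_0$ are within $\delta$ of $r_0$. The event $G$ involves finitely many coordinates. Hence, for large $T$ in the subsequence, $\mathbb P(G)$ averages at least $3\eta$ over $t<T$. It is therefore at least $\eta$ for a fraction $2\eta$ of these times. By stability, for a suitable $K$ the error moment exceeds $K$ for a fraction at most $\eta$. The fraction with $t<\bar s$ tends to zero. ∎

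### C. Embedding digits in the source

**Lemma 3.** *For every integer $M\ge1$, a standard normal variable can be represented as $\psi(B,\xi)$, where $B$ is uniform on $\{0,\dots,M-1\}$ and independent of $\xi$, and*
$$1/M\le|\psi(\beta,\xi)-\psi(\beta',\xi)|\le2\qquad(\beta\ne\beta').$$

*Proof.* Let $\mathfrak n$ be the normal density. Up to normalization, $\min\{\mathfrak n,\mathfrak n(1)\}$ is a mixture of uniform densities on its level sets. These are intervals of length at least $2$, and each splits into intervals with lengths in $[1,2]$. The remainder $(\mathfrak n-\mathfrak n(1))^+$ is supported and concave on $[-1,1]$, so after normalization it is at most $1$.

Thus $\mathfrak n$ is a mixture of densities that are bounded by $1$ and supported on intervals of length at most $2$. Let $\xi$ consist of the mixture index and an independent uniform variable $\xi'\in(0,1)$. Let $\psi$ be the quantile function of the chosen component, evaluated at $(B+\xi')/M$. ∎

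Fix a gap index $k$, then $\delta\in(0,\alpha_k/2)$, then a large $L\ge L_0$. For each $n$, take $t$ from Lemma 2 with $\bar s=nL$. In this section, $c$ denotes positive constants that may depend on all these choices, but not on $n$ or on the block index $j$.

Divide the $nL$ slots ending at $t$, called the *window*, into blocks $1,\dots,n$ of length $L$. Blocks $j,\dots,n$ contain $s_j=(n-j+1)L$ slots. Choose $\sigma>0$ with $\sigma^2\mathrm{Id}\preceq\Sigma$. Write the noise vector that enters the first state of block $j$ as $\sigma(\zeta_j,0)+W_j'$, where $\zeta_j$ is standard normal in $\mathbb R^k$ and $W'_j$ is an independent Gaussian vector.

Represent coordinate $i$ of $\zeta_j$ by Lemma 3, with a digit $B_{j,i}$ taking $M_i=\lceil e^{(\alpha_i-2\delta)L}\rceil$ values. Then $B_j=(B_{j,i})_{i\le k}$ is uniform on $M=\prod_iM_i$ values, and
$$\ln M\ge(H_k-2k\delta)L.\tag{4}$$
Let $\Xi$ collect $\Omega$ and all the remaining source randomness. The string $B=B_{1:n}$, the variable $\Xi$ and the channel are independent. The source and the decisions up to the end of block $j$ are functions of $(\Xi,B_{1:j})$.

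Given $\Xi$, write $x(\beta)$ for the value of $X_t$ produced by the string $\beta$. Among the strings that begin with $B_{1:j-1}$, choose one minimizing $|x(\beta)-\hat X_t|$, with a fixed rule for ties. Call its $j$-th digit $\hat B_j$.

**Lemma 4.** *If $L$ is large enough, then for all $i\le k$ and $j\le n$,*
$$\mathbb P(\hat B_{j,i}\ne B_{j,i})\le c\,e^{-m(\alpha_i-\delta)s_j}.\tag{5}$$

*Proof.* Let $\beta$ and $\beta'$ agree before block $j$, with $\beta_{j,i}\ne\beta'_{j,i}$. Let $A_i$ be the diagonal block of $A$ containing coordinate $i$. The corresponding part of $x(\beta)-x(\beta')$ is
$$\sigma A_i^{s_j-1}\Big(\gamma_0+\sum_{l=1}^{n-j}A_i^{-lL}\gamma_l\Big),\qquad|\gamma_0|\ge1/M_i,\quad|\gamma_l|\le2\sqrt k .$$
We have $\|A_i^{-s}\|=O(e^{-(\alpha_i-\delta)s})$. Hence, for large $L$, the sum has norm at most $1/(2M_i)$, and $|x(\beta)-x(\beta')|\ge c^{-1}e^{(\alpha_i-\delta)s_j}$. If $\hat B_{j,i}\neq B_{j,i}$, then $|X_t-\hat X_t|$ is at least half of this bound. Markov's inequality gives (5). ∎

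### D. Lists and test laws

Let $\mathcal E$ be the set of OFF slots in the window. Let $\mathcal T_j$ be the set of slots in blocks $j,\dots,n$ in which the transmitter sends. The event $O_j=\{\mathcal T_j\subseteq\mathcal E\}$ says that all these packets are lost.

The *list* at $j$ consists of the continuations $\beta_{j:n}$ of $B_{1:j-1}$ for which $O_j$ would hold. Let $N_j$ be its size, with $N_{n+1}=1$. Given $\Xi$, $B_{1:j-1}$ and the channel states, all members of this list produce the same outputs $Y_{0:t}$, and hence the same $\hat B_j$.

Call a law $\tilde{\mathbb P}$ a *test law of exponent $\theta$* if it preserves the distribution of $(\Xi,B)$, gives $O_1$ probability one, and satisfies
$$\tilde{\mathbb P}(G\cap F)\le c\,e^{\theta s_j}\,\mathbb P(F)+c\,e^{-s_j/c}\tag{6}$$
for every $j$ and every event $F$ determined by $(\Xi,B)$ and the channel states in blocks $j,\dots,n$.

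The next lemma says that, under such a law, stability forces the list to be short.

**Lemma 5.** *Let $\tilde{\mathbb P}$ be a test law of exponent $\theta<m(\alpha_k-\delta)$. Then there is $\Lambda=c\,2^n$ such that the event $Z=G\cap O_1\cap\{N_1\le\Lambda\}$ satisfies $\tilde{\mathbb P}(Z)\ge\eta/2$.*

*Proof.* Let $F_j=O_j\cap\{N_j>2N_{j+1}\}$. Condition on $\Xi$, $B_{1:j-1}$, the channel states and $O_j$. The true continuation is then uniform on the list, and $\hat B_j$ is constant. By causality, exactly $N_{j+1}$ members of the list begin with the true digit $B_j$.

If at least half of the list begins with $\hat B_j$, then $F_j$ implies $\hat B_j\ne B_j$. Otherwise $\hat B_j\ne B_j$ has conditional probability at least $\frac12$. Therefore, by (5),
$$\mathbb P(F_j)\le2\,\mathbb P(\hat B_j\ne B_j)\le c\,e^{-m(\alpha_k-\delta)s_j}.$$

By (6), $\tilde{\mathbb P}(G\cap F_j)\le ce^{-s_j/c}$. Hence there is $n_0$, independent of $n$, with $\sum_{j\le n-n_0}\tilde{\mathbb P}(G\cap F_j)\le\eta/2$. On $O_1$ and outside these events,
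$$N_1\le2^{n-n_0}N_{n-n_0+1}\le2^nM^{n_0}.$$
Since $\tilde{\mathbb P}(G)\ge\eta$, the lemma follows. ∎

We will also use a counting fact:
$$\text{for fixed }\Xi\text{ and }\mathcal E,\text{ at most }\Lambda\text{ of the }M^n\text{ strings belong to }Z.\tag{7}$$

**The outage law.** Suppose $r_0+\delta\le1$, and put $\theta_\delta=C(r_0+\delta)$. By Lemma 1,
$$\omega(\mathcal T_j)\ge\pi_0e^{-\theta_\delta s_j}\quad\text{on }G.\tag{8}$$
Define $d\tilde{\mathbb P}/d\mathbb P=\mathbb 1_{O_1}/\omega(\mathcal T_1)$. This preserves the law of $(\Xi,B)$, because there is no feedback. For $F$ as in (6), Lemma 1 gives
$$\mathbb P(O_1\cap F\mid\Xi,B)\le b\,\omega(\mathcal T_1\setminus\mathcal T_j)\,\mathbb P(F\mid\Xi,B),\qquad\omega(\mathcal T_1)\ge b^{-1}\omega(\mathcal T_1\setminus\mathcal T_j)\,\omega(\mathcal T_j).$$
Together with (8), this shows that the outage law is a test law of exponent $\theta_\delta$.

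### E. The lower bound in Theorem 1

Suppose the estimator uses only $\Omega$, the delivered packets and their times. We show that $C(r_0)\ge m\alpha_1$. We may assume $r_0<1$. Take $k=k_1$ and $\delta$ small, and take $L$ large enough that $M_1\ge2/\eta$.

Let $\tilde B$ be the value that $\hat B_{1,1}$ would take if no packet were delivered in the window. It depends only on $\Xi$ and the channel states before the window. Hence it is independent of $B_{1,1}$, and
$$\mathbb P(G,\ \tilde B\ne B_{1,1})\ge\eta-1/M_1\ge\eta/2 .$$
Given $(\Xi,B)$ and those earlier states, $O_1$ has probability at least $\omega(\mathcal T_1)/b$. By (8),
$$\mathbb P(\hat B_{1,1}\ne B_{1,1})\ge c^{-1}e^{-\theta_\delta nL}.$$
Comparison with (5) as $n\to\infty$ gives $\theta_\delta\ge m(\alpha_1-\delta)$. Now let $\delta\to0$. ∎

### F. The lower bounds in Theorem 2

*Part 1, when $Q_{00}\ge Q_{10}$.* If $C(r_0)\ge m\alpha_1$ there is nothing to prove, since $\Phi\le m\alpha_1$. Otherwise let $k$ be the number of indices $i$ with $m\alpha_i>C(r_0)$. This is a gap index, and $m\alpha_{k+1}\le C(r_0)$. By (2), it suffices to prove
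$$2C(r_0)\ge m\alpha_1+H_k.\tag{9}$$
Take $\delta$ so small that $\theta_\delta<m(\alpha_k-\delta)$, and $L$ so large that $M_1\ge16/\eta$. Apply Lemma 5 to the outage law.

With probability at least $\eta/4$ over $\Xi$, we have $\tilde{\mathbb P}(Z\mid\Xi)\ge\eta/4$. Fix such a $\Xi$. At least two values $v$ satisfy
$$\tilde{\mathbb P}(Z\mid\Xi,B_{1,1}=v)\ge\eta/8,$$
since otherwise the average over $v$ would be at most $\eta/8+1/M_1<\eta/4$. For each such $v$, (8) gives
$$\mathbb P(Z,\ B_{1,1}=v\mid\Xi)\ge c^{-1}e^{-\theta_\delta nL}.$$

Let $\mathcal U_v$ be the event that the list at $1$ contains a string with $\beta_{1,1}=v$. Given $\Xi$, this event depends only on $\mathcal E$ and is increasing in $\mathcal E$. By (7),
$$\mathbb P(Z,\ B_{1,1}=v\mid\Xi)\le\Lambda M^{-n}\,\mathbb P(\mathcal U_v\mid\Xi).$$
Combining the last two bounds,
$$\mathbb P(\mathcal U_v\mid\Xi)\ge c^{-1}(M/2)^ne^{-\theta_\delta nL}.$$

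Let $v\neq v'$ be two such values. On $\mathcal U_v\cap\mathcal U_{v'}$, two strings with different values of $\beta_{1,1}$ produce the same outputs, so the decoder errs on at least one of them. Each string has probability $M^{-n}$, independently of the channel. By part 4 of Lemma 1,
$$\mathbb P(\hat B_{1,1}\ne B_{1,1}\mid\Xi)\ge M^{-n}\,\mathbb P(\mathcal U_v\mid\Xi)\,\mathbb P(\mathcal U_{v'}\mid\Xi)\ge c^{-1}(M/4)^ne^{-2\theta_\delta nL}.$$
Average over $\Xi$, compare with (5), and let $n\to\infty$. By (4),
$$2\theta_\delta\ge m(\alpha_1-\delta)+H_k-2k\delta-(\ln4)/L .$$
Letting $L\to\infty$ and then $\delta\to0$ proves (9).

*Part 1, when $Q_{00}<Q_{10}$.* A receiver on the i.i.d. channel with $p=Q_{00}$ can simulate the channel $Q$. It declares an ON slot to be OFF with probability $(Q_{s0}-p)/(1-p)$, where $s$ is the previous simulated state. At time $0$ it uses $\pi_0$ in place of $Q_{s0}$. Hence every stable strategy for $Q$ yields one of the same rate for the i.i.d. channel. Both channels have the same function $C$, so the previous case applies.

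*Part 3.* If $k_1\ge m$, every term in (2) is at least $m\alpha_1$. Thus $\Phi=m\alpha_1$, and part 1 applies.

Now let $k_1\alpha_1>\ln2$, and suppose $C(r_0)<m\alpha_1$. Apply Lemma 5 to the outage law with $k=k_1$ and small $\delta$. On $O_1$, all strings having the same set $\mathcal T_1$ as $B$ belong to the list. There are at most $2^{nL}$ such sets. So, given $\Xi$, at most $2^{nL}\Lambda$ strings belong to $Z$ for some value of $\mathcal E$. Hence $\eta/2\le2^{nL}\Lambda M^{-n}$. By (4), this fails for small $\delta$, large $L$ and $n\to\infty$. ∎

### G. A lower bound for i.i.d. drops

**Lemma 6.** *Suppose the drops are i.i.d. with probability $p$. If $\varepsilon\in(r_0,1)$ and $D(\varepsilon\|p)+I(r_0,\varepsilon)<m\alpha_1$, then $I(r_0,\varepsilon)\ge k_1\alpha_1$.*

*Proof.* Take $k=k_1$ and $q=(\varepsilon-r_0)/(1-r_0)$. Under $\tilde{\mathbb P}$, given $(\Xi,B)$, let the slots of the window be independent. A slot is OFF with probability $1$ if $U_u=1$, and with probability $q$ if $U_u=0$. For $y\in(0,1)$, let $\mathbb P_y$ be the law of the system with i.i.d. drops of probability $y$.

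Given $(\Xi,B)$, consider the log-likelihood ratio of the states in blocks $j,\dots,n$ under $\tilde{\mathbb P}$ against $\mathbb P_y$. Under $\tilde{\mathbb P}$ it is a sum of $s_j$ independent bounded terms. On $G$, its mean divided by $s_j$ is
$$r_0\ln\tfrac1y+(1-r_0)D(q\|y)+O(\delta)=D(\varepsilon\|y)+I(r_0,\varepsilon)+O(\delta),$$
where the implied constant depends only on $q$ and $y$. By Hoeffding's inequality [16], the sum exceeds its mean by $\delta s_j$ with probability at most $e^{-s_j/c}$.

Taking $y=p$ shows that $\tilde{\mathbb P}$ is a test law of exponent $D(\varepsilon\|p)+I(r_0,\varepsilon)+O(\delta)$. So Lemma 5 applies when $\delta$ is small. Taking $y=\varepsilon$ and $j=1$, and using (7), gives
$$\eta/2\le\tilde{\mathbb P}(Z)\le e^{nL(I(r_0,\varepsilon)+O(\delta))}\Lambda M^{-n}+e^{-nL/c}.$$
Use (4), and let $n\to\infty$, $L\to\infty$ and $\delta\to0$ in this order. ∎

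## IV. Proof of the upper bounds

### A. Coding in the positions of the packets

In this section, block $j\ge0$ consists of the slots $jL,\dots,(j+1)L-1$. Let $\mathcal E_j\subseteq\{0,\dots,L-1\}$ be its set of OFF positions. For infinitely many $L$, suppose that we are given a distribution $\nu_L$ on subsets of $\{0,\dots,L-1\}$ with at most $rL$ elements. Put
$$\varphi(e)=\nu_L\{\mathcal T:\mathcal T\subseteq e\},\qquad\Gamma(\rho)=\liminf_{L\to\infty}-\frac1L\ln\mathbb E\big[\varphi(\mathcal E_0)^{1+\rho}\big].$$

**Lemma 7.** *Let $k$ be zero or a gap index, and let $\rho\in[0,1]$. Suppose $\Gamma(0)>m\alpha_{k+1}$ and, if $k\ge1$, $\Gamma(\rho)>m\alpha_1+\rho H_k$. Then there is a stable strategy of rate at most $r$ that does not use $\Omega$. If $k=0$, its estimator is Kalman-like.*

*Proof.* Split the state into its first $k$ coordinates $X'$ and the rest $X''$, with matrices $A'$ and $A''$. If $k=0$, omit everything about $X'$ and regard $\mathbb Z^0$ as a single point.

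Choose $\delta>0$ such that both hypotheses remain true when $m\delta$ is added to their right sides. Put $\bar A=(A')^L$, so that $|\det\bar A|=e^{LH_k}$. For large $L$ we have $\|\bar A^{-1}\|\le1$ and $\|\bar A\|\le e^{L(\alpha_1+\delta)}$. Define the norm $|x|_*=|\bar A^{-1}x|\le|x|$. Constants $c$ may depend on $L$, but not on $J$ or $n$ below.

*Step 1: The strategy.* The variables
$$V_j=\max_{u\text{ in block }j}\big|X'_{(j+1)L}-(A')^{(j+1)L-u}X'_u\big|$$
are i.i.d. and have all exponential moments. Set $V_{-1}=0$. Choose $\Delta$ so large that $\mathbb Ee^{2V_0/\Delta}\le2$. Let $K_j$ be a point of $\mathbb Z^k$ nearest to $X'_{jL}/\Delta$.

Draw independent *labels* $\mathcal T_j(z)\sim\nu_L$ for $j\ge0$ and $z\in\mathbb Z^k$. In block $j$ the transmitter sends at the positions $\mathcal T_j(K_j)$. The rate is at most $r$ for every choice of labels.

The receiver estimates $X''$ by the Kalman-like rule. To estimate $X'$ in block $J$, it finds the last block $i<J$ with a delivery, and the last delivery time $u$ in that block. It forms $y=(A')^{(i+1)L-u}X'_u/\Delta$. If there was no delivery, it sets $i=-1$ and $y=0$.

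A lattice path $(z_{i+1},\dots,z_J)$ is *admissible* if $\mathcal T_j(z_j)\subseteq\mathcal E_j$ for $i<j<J$. Its *length* is
$$|z_{i+1}-y|_*+\sum_{j=i+1}^{J-1}|z_{j+1}-\bar Az_j|_* .$$
The true path $(K_j)$ is admissible. Accounting for the two rounding errors, its step into $K_{j+1}$ has length at most $\sqrt k+V_j/\Delta$. The receiver selects a shortest admissible path $(\hat K_j)$ and outputs $\hat X'_t=(A')^{t-JL}\Delta\hat K_J$. It follows that $\mathbb E|X'_t-\hat X'_t|^m\le c+c\,\mathbb E|\hat K_J-K_J|^m$.

*Step 2: The fast modes.* Suppose $\hat K_J\ne K_J$. Let $n\le J-i$ be maximal such that $\hat K_j\ne K_j$ for $J-n<j\le J$. The last $n$ steps of both paths start from the same point, which is $\bar AK_{J-n}$ or $y$. Given the source, there are at most $L+1$ possibilities for this point.

Replacing the last $n$ steps of the selected path by the true ones preserves admissibility. By minimality, both segments therefore have length at most
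$$\Lambda_{J,n}=\sum_{j=J-n}^{J-1}\big(\sqrt k+V_j/\Delta\big).$$
Summing the differences of the steps gives $|\hat K_J-K_J|\le2\|\bar A\|^n\Lambda_{J,n}$.

Let $\mathcal O_{J,n}$ be the event that $\mathcal T_j(K_j)\subseteq\mathcal E_j$ for $J-n<j<J$. Let $\mathcal D_{J,n}$ be the event that $\mathcal O_{J,n}$ holds and there is a segment $(z_j)_{J-n<j\le J}$ with the following properties:

- it starts from one of the possible points above and has length at most $\Lambda_{J,n}$;
- $z_j\ne K_j$ and $\mathcal T_j(z_j)\subseteq\mathcal E_j$ for $J-n<j<J$.

We have shown that
$$|\hat K_J-K_J|^m\le\sum_{n=1}^{J+1}(2\|\bar A\|^n\Lambda_{J,n})^m\,\mathbb 1_{\mathcal D_{J,n}}.$$

Comparison with an integral gives $\sum_{z\in\mathbb Z^k}e^{-|z-x|_*}\le c_k|\det\bar A|$ for every $x$, where $c_k\ge1$ depends only on $k$. So the number of segments with the first property is at most
$$N=(L+1)\,e^{\Lambda_{J,n}}(c_k|\det\bar A|)^n.$$
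Condition on the source and the channel, and put $\Pi=\prod_{J-n<j<J}\varphi(\mathcal E_j)$. The labels of the true cells are independent of all other labels. Hence $\mathcal D_{J,n}$ has conditional probability at most
$$\Pi\min\{1,N\Pi\}\le N^\rho\,\Pi^{1+\rho}.$$

By Lemma 1, $\mathbb E\Pi^{1+\rho}\le(b\,\mathbb E\varphi(\mathcal E_0)^{1+\rho})^{n-1}$. Also, $\mathbb E[\Lambda_{J,n}^me^{\Lambda_{J,n}}]\le c\,(2e^{2\sqrt k})^n$. Therefore
$$\mathbb E\big[(2\|\bar A\|^n\Lambda_{J,n})^m\mathbb 1_{\mathcal D_{J,n}}\big]\le c\Big(2e^{2\sqrt k}c_kb\;e^{L(m(\alpha_1+\delta)+\rho H_k)}\,\mathbb E\varphi(\mathcal E_0)^{1+\rho}\Big)^n.\tag{10}$$
The factor $2e^{2\sqrt k}c_kb$ does not depend on $L$. For large $L$, the right side is thus at most $c\,2^{-n}$.

*Step 3: The slow modes.* Let $V''_{J,n}$ be the maximum of $|X''_t-(A'')^{t-u}X''_u|$ over $\max\{0,(J-n)L\}\le u\le t<(J+1)L$. Gaussian moment bounds give $\mathbb E(V''_{J,n})^m\le c\,e^{m(\alpha_{k+1}+\delta)nL}$.

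If $i=J-n$, then $\mathcal O_{J,n}$ holds and the error in $X''$ throughout block $J$ is at most $V''_{J,n}$. Given the source, $\mathcal O_{J,n}$ has probability at most $(b\,\mathbb E\varphi(\mathcal E_0))^{n-1}$. So, for large $L$,
$$\mathbb E\big[(V''_{J,n})^m\mathbb 1_{\mathcal O_{J,n}}\big]\le c\,2^{-n}.\tag{11}$$

*Step 4: Fixing the labels.* Let $Z_{J,n}$ be the conditional expectation, given the labels, of the sum of the two variables averaged in (10) and (11). Given the labels, the error moment at any time in block $J$ is at most $c+c\sum_{n\le J+1}Z_{J,n}$.

The variable $Z_{J,n}$ depends only on the labels of blocks $J-n+1,\dots,J-1$. It satisfies $\mathbb EZ_{J,n}\le c\,2^{-n}$ and $0\le Z_{J,n}\le c_1^n$ for some $c_1>2$. For $J\ge1$, split $\sum_nZ_{J,n}$ at $n=\ln J/(4\ln c_1)$ into a head $Z'_J$ and a tail $Z''_J$.

We have $\sum_J\mathbb EZ''_J/J<\infty$. By Kronecker's lemma, the averages of $Z''_J$ tend to zero almost surely.

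The heads have bounded means and are $O(J^{1/4})$. For indices up to $2^l$, two heads are independent once their indices differ by more than a constant times $l$. Their average over $J\le2^l$ therefore has variance $O(l\,2^{-l/2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, these dyadic averages are almost surely bounded. By nonnegativity, so are all the averages. Thus almost every choice of labels gives a stable strategy. ∎

### B. Completion of the proofs of Theorems 1 and 2

Let $\nu_L$ be concentrated on the set given by part 2 of Lemma 1. Then $\Gamma(0)=C(r)$. Lemma 7 with $k=0$ gives $r^*\le r_K\le C^{-1}(m\alpha_1)$. With Section III, this proves Theorem 1 and parts 1 and 3 of Theorem 2.

For part 2, the lower bound follows from part 1 and $C(r)\le r\ln(1/p_*)$. For the upper bound, we first observe that
$$\Gamma(1)>2\Phi\quad\Longrightarrow\quad r^*\le r.\tag{12}$$
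Indeed, let $k$ be the smallest minimizer in (2). It is zero or a gap index, since $\alpha_k=\alpha_{k+1}$ would make $k-1$ a minimizer as well. Jensen's inequality gives $\Gamma(0)\ge\Gamma(1)/2>\Phi\ge m\alpha_{k+1}$. Also, $\Gamma(1)>m\alpha_1+H_k$. So Lemma 7 applies with $\rho=1$.

Now let a *cell* consist of $g$ idle slots followed by a burst of $w$ slots. Given all states before the cell, the burst is entirely OFF with probability at most
$$\beta=\max_s(Q^{g+1})_{s0}\,Q_{00}^{w-1}.$$
Fix $\delta\in(0,\frac13)$, and choose $w$ and $g$ with $\ln(1/\beta)\ge(1-\delta)w\ln(1/p_*)$. If $p_*=\pi_0$, take $w=1$ and $g$ large. If $p_*=Q_{00}$, take $g=0$ and $w$ large.

A *frame* consists of $q=\lceil w/(r(w+g))\rceil$ cells, and a block consists of many frames. Let $\nu_L$ select one burst uniformly and independently in each frame. The rate is at most $r$.

The quantity $\mathbb E\varphi(\mathcal E_0)^2$ is the probability that two independent selections both lie in OFF slots. In each frame they coincide with probability $1/q$. Hence
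$$\Gamma(1)\ge\frac{-\ln(\beta^2+\beta/q)}{q(w+g)}\ge2(1-2\delta)\,r\ln(1/p_*)$$
for all $r$ below a constant that depends only on $Q$ and $\delta$.

Since $\Phi\le m\alpha_1$, the rate $r=\Phi/((1-3\delta)\ln(1/p_*))$ is below this constant when $\alpha_1$ is small. By (12), $r^*\le r$. This proves part 2. ∎

### C. Proof of Theorem 3

Direct differentiation gives
$$\partial_rI=\ln\frac{1-r}{\varepsilon-r},\qquad\partial_\varepsilon I=\ln\Big(1-\frac r\varepsilon\Big).$$
Thus $I$ is convex in $\varepsilon$, and strictly increasing in $r$ when $\varepsilon<1$.

Let $\nu_L$ be uniform on the sets of size $w=\lfloor rL\rfloor$. Then $\varphi(e)=\binom{|e|}{w}/\binom Lw$. Stirling's formula shows that $\Gamma(\rho)$ equals
$$\Gamma_r(\rho)=\min_{r\le\varepsilon\le1}\big\{D(\varepsilon\|p)+(1+\rho)I(r,\varepsilon)\big\}.\tag{13}$$
The objective is strictly convex in $\varepsilon$, and $\Gamma_r(\rho)$ is continuous in $r$. For $\rho=0$, the minimizer is $r+(1-r)p$ and the minimum is $r\ln(1/p)$. In particular,
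$$D(\varepsilon_K\|p)+I(r_K,\varepsilon_K)=m\alpha_1.\tag{14}$$

*Part 1.* Suppose $H\ge I(r_K,\varepsilon_K)$. A stable strategy of rate below $r_K$ has $r_0<r_K$. By (14) and monotonicity, it would contradict Lemma 6 at $\varepsilon=\varepsilon_K$. Hence $r^*=r_K$.

Conversely, suppose $H<I(r_K,\varepsilon_K)$. The minimizer in (13) at $\rho=0$ is unique, so the right derivative of $\Gamma_{r_K}$ at $0$ is $I(r_K,\varepsilon_K)$. Thus $\Gamma_{r_K}(\rho)>m\alpha_1+\rho H$ for some small $\rho>0$. Also, $\Gamma_{r_K}(0)=m\alpha_1>m\alpha_{k_1+1}$. Both inequalities persist for some $r<r_K$, and Lemma 7 with $k=k_1$ gives $r^*<r_K$.

*Part 2.* By (1) and (14),
$$D(\varepsilon_K\|p)<m\alpha_1-H<\ln(1/p).$$
This determines $\varepsilon_s\in(\varepsilon_K,1)$ uniquely. Since $\varepsilon_s\ne\varepsilon_K$, we have $D(\varepsilon_s\|p)+I(r_K,\varepsilon_s)>m\alpha_1$, that is, $I(r_K,\varepsilon_s)>H$. As $I(0,\varepsilon_s)=0$, this determines $r_s\in(0,r_K)$ uniquely. A stable strategy with $r_0<r_s$ would contradict Lemma 6 at $\varepsilon=\varepsilon_s$. Hence $r^*\ge r_s$.

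Now assume (3). At $(r_s,\varepsilon_s)$, the derivative in $\varepsilon$ of the objective in (13) is
$$\ln\frac{\varepsilon_s(1-p)}{(1-\varepsilon_s)p}+(1+\rho)\ln\Big(1-\frac{r_s}{\varepsilon_s}\Big).$$
It is positive for $\rho=0$, because $\varepsilon_s>r_s+(1-r_s)p$. It is nonpositive for $\rho=1$, by (3). So it vanishes for some $\rho\in(0,1]$. For this $\rho$, the unique minimizer is $\varepsilon_s$, and $\Gamma_{r_s}(\rho)=m\alpha_1+\rho H$.

Let $r>r_s$. The objective is then strictly larger at every feasible $\varepsilon<1$. At $\varepsilon=1$ it is unchanged, and already exceeds the old minimum. Hence $\Gamma_r(\rho)>m\alpha_1+\rho H$. By (3), we also have $\Gamma_r(0)>m\alpha_{k_1+1}$. Lemma 7 gives $r^*\le r$, and so $r^*=r_s$.

*Part 3.* For independent $\mathcal T,\mathcal T'\sim\nu_L$,
$$\mathbb E\varphi(\mathcal E_0)^2=p^{2w}\,\mathbb E\,p^{-|\mathcal T\cap\mathcal T'|}.$$
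The overlap is hypergeometric. By [16, Theorem 4], the expectation of a convex function of it is at most the corresponding binomial expectation. Therefore $\mathbb E\varphi(\mathcal E_0)^2\le p^{2w}\big(1+r\frac{1-p}p\big)^w$, and
$$\Gamma(1)\ge2r\ln\frac1p-\frac{1-p}{p}\,r^2 .$$
Now apply (12). ∎

## V. Conclusion

Without feedback, an unstable source needs a positive transmission rate, and ignoring silence can make that rate strictly larger. For a fixed Gilbert–Elliott channel and weak instability, the minimum rate is given asymptotically by (2), in every dimension and for every moment $m\ge1$. For mean-square error, the saving over the Kalman-like estimator in this limit is at most one quarter, and scalar sources attain it.

We have not determined $r^*$ for all parameters. Outside the cases of equality in Theorems 2 and 3, we have only upper and lower bounds. The remaining i.i.d. range lies below the critical rate of channel coding, where exact error exponents are generally unknown even for block codes. Our strategies are also obtained by random selection, and it would be useful to have explicit ones with efficient decoders.
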